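# Resolution-Independent Rounding for Topologically Regularised Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Topologically regularised non-negative matrix factorisation replaces a discrete condition on basis images by a penalty, their total squared persistence. We ask whether the penalised optimum approaches the constrained optimum, as the weight grows, uniformly in the resolution of the grid. This is equivalent to a rounding property: an image with small score per voxel must be close in mean square to an image on the same grid with score zero. The property fails for signals on a line. It holds in each homological degree for planar and volumetric images. The main result concerns loops in three dimensions. If the score per voxel is $\delta$, all loops can be removed from all superlevel sets with mean squared error $O((\log 1/\delta)^{-1/7})$, whatever the size of the grid. In particular, a binary volume with $N$ voxels and $o(N)$ loops becomes loop-free after $o(N)$ changes, and loop-freeness can be tested by reading a bounded number of voxels. For components and cavities we obtain power laws, with the sharp exponent $1/3$ for planar connectivity.

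## 1. Introduction

Penalty methods make discrete requirements accessible to continuous optimisation. A hard constraint is replaced by a score that vanishes on the admissible objects, and a weight sets the price of violating it. The replacement is justified when objects with small score can be rounded to admissible ones at small cost. For images, that cost should not grow with the resolution.

In Top-NMF, de Jong van Lier, Kaji and Kim [1] use persistent homology as such a relaxation. They penalise a basis image by its total squared persistence and prove that this score vanishes exactly when every non-empty superlevel set has trivial reduced homology in the chosen degree. Their result describes score zero, whereas a finite weight only makes the score small. We therefore ask: *does a sufficiently large weight reproduce the topologically constrained problem, to a given accuracy, at all resolutions at once?*

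We show that the answer is no for signals, and yes in each single degree for two- and three-dimensional images. Components and cavities can be treated by drawing thin connections. Loops in a volume are harder. Deleting voxels to cut one loop may open others, and cutting along a plane may create a loop for every tube that crosses it. Nested tubes need nested caps, for which a fixed grid has limited room. Our main result, Theorem 5.2, shows that there is nevertheless a scale at which the volume can be cut into boxes and almost all of them closed up.

**Organisation.** Section 2 discusses earlier work and Section 3 fixes the problem. Section 4 reduces it to rounding a single image. Section 5 states the rounding theorems and their consequences, which are proved in Appendix A.

## 2. Related Work

**Persistence as a penalty.** Persistence-based losses are used in segmentation [2] and matrix factorisation [1], and subgradient methods for them are analysed in [3]. The Wasserstein stability theorem of Skraba and Turner [4] implies that an image near the zero set has a small score. We need the converse implication.

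**Topological simplification.** On surfaces, short bars can be removed with a controlled error in the maximum norm [5, 6]. In $\mathbb R^3$, homological simplification is NP-hard [7]. Recent approaches to loops use numerical optimisation [8] or give conditions under which a particular pair can be cancelled [9]. We allow large changes on a small proportion of the voxels and obtain a guarantee for every input. We know of no earlier bound for removing loops on a fixed voxel grid that is independent of its size.

**Property testing.** Connectedness of binary planar images can be tested with a bounded number of queries [10, 12]. Berman, Murzabulatov and Raskhodnikova [11] repair connectivity by superimposing a grid, and reduce the problem to whether components reach the boundary of a square. This is the closest precedent for our approach, and our hidden loops are the degree-one analogue of their components that miss the boundary. Elek [13] showed that normalised Betti numbers of bounded-degree complexes can be estimated by sampling. Such an estimate does not by itself produce a nearby image with Betti number zero.

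Two further ingredients are classical: capping plane sections from the innermost circle outwards goes back to Alexander [14], and the nesting of holes across grey levels underlies the tree of shapes [15].

## 3. Scores on Grids and Problem Setup

Let $\Omega=\{1,\ldots,n\}^d$ and $N=n^d$. For $A\subseteq\mathbb Z^d$, let $K(A)$ be the complex of unit cubes, of all dimensions, whose vertices lie in $A$. An image $v:\Omega\to\mathbb R_{\ge0}$ has superlevel complexes $K_\tau(v)=K(\{v\ge\tau\})$. Homology is taken over a fixed field. For $0\le k<d$, the *total squared persistence* is

$$
\mathrm{TP}^{(k)}(v)=\sum_I |I|^2,
$$

where $I$ runs over the finite bars of degree $k$. Its zero set $Z_k$ is a closed cone. By [1, Proposition 4.1], it consists of the images whose non-empty superlevel complexes all have $\widetilde H_k=0$. Define the rounding error and its worst case by

$$
\operatorname{err}_k(v)=\frac1N\min_{w\in Z_k}\|v-w\|_2^2,
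$$

$$
\omega_{d,k}(\delta)=\sup\bigl\{\operatorname{err}_k(v):\ n\ge1,\ v\in[0,1]^\Omega,\ \mathrm{TP}^{(k)}(v)\le\delta N\bigr\}.
$$

Since $0\in Z_k$, we have $\omega_{d,k}\le1$.

Let $X\in[0,1]^{p\times N}$ have $p$ images as its rows. Following [1, Section 6.1 and Appendix B], we take $W\in\mathbb R_{\ge0}^{p\times r}$, require the rows of $V$ to satisfy $v_j\ge0$ and $\|v_j\|_\infty=1$, and use the averaged objective:

$$
\Phi_\lambda(X)=\inf_{W,V}\Bigl\{\frac{\|X-WV\|_F^2}{pN}+\frac\lambda r\sum_{j=1}^r\mathrm{TP}^{(k)}(v_j)\Bigr\}.
$$

Let $\Phi_\infty(X)$ be the infimum under the constraint that every $v_j$ lies in $Z_k$. Then $\Phi_\lambda\le\Phi_\infty\le1$. Our question is whether the *relaxation gap*

$$
G_{d,k,r}(\lambda)=\sup_{n,p,X}\bigl(\Phi_\infty(X)-\Phi_\lambda(X)\bigr)
$$

tends to zero as $\lambda\to\infty$.

## 4. From Penalties to Constraints

The objective contains the whole score, while $\omega$ involves the score per voxel. The normalisation accounts for the difference. A basis row can attain its maximum at one spike and be of size $N^{-1/2}$ elsewhere, with a large coefficient restoring the scale.

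**Proposition 4.1.** *For all $\lambda,\delta>0$,*

$$
G_{d,k,r}(\lambda)\le 3r\,\omega_{d,k}(r/\lambda)^{1/3},
\qquad
\omega_{d,k}(\delta)\le G_{d,k,1}(\lambda)+2\sqrt{\lambda\delta}.
$$

*Hence the gap tends to zero for every rank if and only if $\omega_{d,k}(\delta)\to0$ as $\delta\to0$.*

*Proof.* Take $(W,V)$ with objective value $\Phi\le1$, so that $\mathrm{TP}^{(k)}(v_j)\le r/\lambda$. Refit $W$ by non-negative least squares, which does not increase the objective. Each row of $WV$ is then the projection of a row of $X$ onto a convex cone, and has norm at most $\sqrt N$. For $a_j=\max_iW_{ij}$, non-negativity gives $a_j\le\|a_jv_j\|_2\le\sqrt N$.

For $R\ge1$, put $\tilde v_j=\min(a_jv_j,R)/R$ and $\widetilde W_{ij}=RW_{ij}/a_j$, with $\widetilde W_{ij}=0$ if $a_j=0$. Then $0\le\widetilde W\widetilde V\le WV$, and the two products differ in at most $rN/R^2$ columns. Each affected squared error increases by at most one.

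Truncation does not lengthen bars, so $\mathrm{TP}^{(k)}(\tilde v_j)\le Nr/\lambda$. Put $\omega=\omega_{d,k}(r/\lambda)$ and replace each $\tilde v_j$ by a nearest element of $Z_k$. The root mean squared error increases by at most $rR\sqrt\omega$. Rescale the new rows to have maximum one, replacing any zero row by the constant one with coefficient zero. This gives

$$
\sqrt{\Phi_\infty(X)}\le\sqrt{\Phi+r/R^2}+rR\sqrt\omega .
$$

As $\Phi_\infty\le1$, it follows that $\Phi_\infty-\Phi\le r/R^2+2rR\sqrt\omega$. Choose $R=\omega^{-1/6}$, or let $R\to\infty$ if $\omega=0$.

For the second inequality, let $X$ be a single non-zero image $v$ with score at most $\delta N$, and let $r=1$. Then $\Phi_\infty=\operatorname{err}_k(v)$. Raise one maximal entry of $v$ to $a$, where $a^2=\max\{\|v\|_\infty^2,N\sqrt{\lambda\delta}\}$. The resulting image $v'$ has the same finite bars. With basis $v'/a$ and coefficient $a$, each term of the objective is at most $\sqrt{\lambda\delta}$. ∎

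**Example 4.2.** Let $d=1$, $k=0$ and $n=3q$, and let $v$ be the indicator of the two outer thirds. Every $w\in Z_0$ satisfies $w(q+i)\ge\min\{w(i),w(2q+i)\}$ for $1\le i\le q$. Each such triple contributes at least $1/2$ to the squared error. Since $\mathrm{TP}^{(0)}(v)=1$, at rank one we have

$$
\Phi_\infty(v)\ge\tfrac16,\qquad \Phi_\lambda(v)\le2\sqrt{\lambda/n}.
$$

Thus $G_{1,0,1}(\lambda)\ge1/6$ for every $\lambda$. On a line, the weight must grow at least linearly with the resolution. The same holds for the weighted score in [1], which is no larger and has the same zero set.

## 5. Rounding by Homological Degree

### 5.1. Components and cavities

In two or more dimensions, short bars can be flattened and the remaining extrema joined by a sparse network.

**Proposition 5.1.** *Let $d\ge2$ and $k\in\{0,d-1\}$. For $0<\delta\le1$,*

$$
\omega_{d,k}(\delta)\le C_d\,\delta^{(d-1)/(2d-1)}.
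$$

*For planar connectivity the exponent is sharp: $\omega_{2,0}(\delta)=\Theta(\delta^{1/3})$ as $\delta\to0$.*

### 5.2. Loops in volumes

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. If $0<\delta\le1/2$ and $v:\{1,\ldots,n\}^3\to[0,1]$ satisfies $\mathrm{TP}^{(1)}(v)\le\delta N$, then some $w:\{1,\ldots,n\}^3\to[0,1]$ satisfies*

$$
H_1(K_\tau(w))=0\quad\text{for every }\tau,
\qquad
\frac1N\|v-w\|_2^2\le\frac{C}{(\log 1/\delta)^{1/7}}.
$$

The theorem follows from a statement about finitely many grey levels. An *$m$-image* is a function $u$ with values in $\{0,\ldots,m\}$. Its number of loops is

$$
\beta(u)=\sum_{j=1}^m\dim H_1(K_j(u)).
$$

**Proposition 5.3.** *Let $m\ge4$ and $T\ge2$ be integers. An $m$-image $u$ on $\{1,\ldots,n\}^3$ with $\beta(u)=\eta N$ can be turned into an $m$-image with $\beta=0$ by changing a proportion of the voxels that is at most*

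$$
\frac{30}{m^2}+4m^6T\eta^{1/3}+2m^{15}T^3\eta+\frac{2m^{12}}{\log T}.
\tag{1}
$$

The last term reflects the main difficulty. Ignoring powers of $m$, suppose we cut the volume into boxes of side $L$ and cap the small holes in the cuts. A direct count allows of order $L$ loops to remain in each box. Our construction removes each with a shell of order $L^2$ voxels, so this count would let the repair consume the whole volume. Because the harmonic series diverges, the count cannot be attained at every scale, and a suitable scale saves the factor $\log T$.

### 5.3. Consequences

Propositions 4.1 and 5.1 and Theorem 5.2 answer the question of Section 3.

**Corollary 5.4.** *Let $d\in\{2,3\}$, $0\le k<d$ and $r\ge1$. Then $\Phi_\lambda(X)\to\Phi_\infty(X)$ as $\lambda\to\infty$, uniformly in the resolution, the number of observations and the data.*

The score per voxel also characterises closeness to the constraint.

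**Corollary 5.5.** *Let $d\in\{2,3\}$ and $0\le k<d$. For any sequence of $[0,1]$-valued images $v_i$ on grids with $N_i=n_i^d$ voxels,*

$$
\operatorname{err}_k(v_i)\to0\quad\Longleftrightarrow\quad \mathrm{TP}^{(k)}(v_i)/N_i\to0.
$$

Call $A\subseteq\{1,\ldots,n\}^3$ *loop-free* if $H_1(K(A))=0$.

**Corollary 5.6.** *For every $\varepsilon>0$ there is a randomised test that reads a number of voxels bounded in terms of $\varepsilon$ alone. It accepts every loop-free set. It rejects, with probability at least $2/3$, every set that differs from each loop-free set in more than $\varepsilon N$ voxels.*

## 6. Conclusion

For planar and volumetric images, total squared persistence in a fixed degree controls the distance to the corresponding topological constraint, independently of the resolution. A large weight in Top-NMF therefore approximates the constrained problem uniformly. For signals on a line, no fixed weight does so.

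The results concern one degree at a time. They do not cover the sum $\mathrm{TP}^{(0)}+\mathrm{TP}^{(1)}$ used for the bar images in [1], since a repair in one degree may create homology in another. The bound for loops is too slow to guide the choice of a practical weight, and we do not claim that it is sharp.

It remains to decide whether loops admit a power law, whether several degrees can be rounded together, and what happens in degrees $1\le k\le d-2$ when $d\ge4$.

## Appendix A. Proofs

### A.1. Components and cavities

*Proof of Proposition 5.1.* First let $k=0$ and $\mathrm{TP}^{(0)}(v)\le\delta N$. For $h>0$, the number $q$ of finite bars longer than $h$ is at most $\min\{N,\delta N/h^2\}$. Order the vertices by decreasing value, breaking ties arbitrarily. Mark the first vertex and the birth vertices of these $q$ bars.

We join the marked vertices by a connected set $E$, using a standard bound of the type in [16]. If $q=0$, let $E$ be the first vertex. Otherwise put $\rho=\lceil(N/q)^{1/d}\rceil\le n$. Take all axis-parallel lines whose fixed coordinates are congruent to $1$ modulo $\rho$, and join each marked vertex to them by a path of length at most $d\rho$. Then $|E|\le C_dN(q/N)^{(d-1)/d}$.

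Raise $v$ to $\max v$ on $E$. Let $w(x)$ be the largest threshold at which $x$ is connected to $E$ in the raised image. Each non-empty superlevel set of $w$ is the component containing $E$, so $w\in Z_0$. Outside $E$ we have $w\le v$.

Consider the first vertex in the component of $x$ in $K_{v(x)-h}(v)$. It is either first overall or the birth vertex of a bar longer than $h$. It is therefore marked, and $w(x)\ge v(x)-h$. Since nothing is raised when $q=0$, in all cases

$$
\operatorname{err}_0(v)\le h^2+C_d(\delta/h^2)^{(d-1)/d}.
$$

Choose $h^2=\delta^{(d-1)/(2d-1)}$.

For $k=d-1$, extend $v$ by zero to $\mathbb Z^d$. For $\tau>0$, the complement of $K_\tau(v)$ is the union of the open stars of the vertices with $v<\tau$. Two such stars meet exactly when their vertices share a cube. Form the graph with this adjacency and contract the vertices outside $\Omega$ to one vertex. By Alexander duality, which is natural under inclusions, the bars of degree $d-1$ are the finite bars of sublevel components of this graph. Repeat the construction with the order reversed and the outside vertex first. The lines in $E$ are adjacent to that vertex, so the same estimate holds.

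For sharpness, take an integer $\rho\ge4$ and put $h=\rho^{-1/2}$. In $\{-4\rho,\ldots,4\rho\}^2$, call the points of maximum norm $i$ *ring $i$*. Give the centre, consisting of rings $i\le2\rho$, the value $1$. Give the other even rings the value $1-h$. Give the other odd rings the value $0$, except for one gate of value $1-h$, placed alternately at the midpoint of the left and right sides. Four copies arranged in a square have $\mathrm{TP}^{(0)}=3h^2$, so their score per pixel is $\Theta(\rho^{-3})$.

Let $w\in Z_0$. If $\{w\ge1-h/2\}$ misses a centre, the squared error is at least $\rho^2h^2=\rho$. Otherwise it contains a path crossing all $\rho$ gated rings of one copy. To cross two consecutive gated rings, the path uses either a zero pixel or at least $\rho$ pixels of the ring between them. Either option costs at least $1/4$. The total is at least $\lfloor\rho/2\rfloor/4$, so $\operatorname{err}_0\ge c/\rho$ for an absolute $c>0$. Monotonicity of $\omega_{2,0}$ completes the proof. ∎

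### A.2. Holes and collars

A *box* is a product of three integer intervals, each with at least three points. We write $B$ also for the solid $K(B)$, and $\partial B$ for its boundary surface.

Let $S$ be a lattice plane or the boundary of a box, tiled by unit squares. In the first case, let $\widehat S=S\cup\{*\}$ be its one-point compactification. In the second, let $\widehat S=S$ and let $*$ be the centre of a fixed square. Let $f$ be a finitely supported $m$-image on the vertices of $S$. For $1\le j\le m$, let $F_j$ be the subcomplex of $S$ induced by $\{f\ge j\}$.

A *hole of level $j$* is a component $D$ of $\widehat S\setminus C$ that does not contain $*$, where $C$ is a component of $F_j$. A hole may contain other components of $F_j$. Write $\partial D=\overline D\setminus D$, which is a subcomplex of $C$. Let $z_D$ be the boundary of the sum of the coherently oriented squares in $D$. This cycle is supported in $\partial D$. Let $\ell(D)$ be the largest level at which the set $D$ is a hole.

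**Lemma A.1.**

1. *A hole $D$ is the union of the open cells with a vertex in $D$, and $H_1(\overline D,\partial D)=0$.*
2. *Any two holes, of any levels, are nested or disjoint.*
3. *Every $1$-cycle of $F_j$ is homologous in $F_j$ to a combination of cycles $z_D$ of level $j$. If $S$ is a plane and the cycle lies in an axis-parallel strip, only holes in that strip are needed.*

*Proof.* (1) The set $D$ is open and is a union of open cells, so it contains the open star of each of its vertices. Conversely, $F_j$ is induced, so a cell in $D$ has a vertex outside $C$, and that vertex lies in $D$. The set $\widehat S\setminus D$ is connected, being the union of $C$ and the closures of its other complementary components. Excision and the exact sequence of a pair give $H_1(\overline D,\partial D)=H_1(\widehat S,\widehat S\setminus D)=0$.

(2) Let $D,D'$ come from components $C,C'$. These components are nested or disjoint, and the claim is immediate if they are nested. Suppose they are disjoint and that $D,D'$ overlap with neither containing the other. Then $D'$ meets $\partial D\subseteq C$, so $C\subseteq D'$. Likewise $C'\subseteq D$. The connected set $\widehat S\setminus D$ now misses $C'$ and contains $C$, so it lies in $D'$. But it contains $*$, a contradiction.

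(3) We may assume that the cycle lies in one component $C$. It bounds a $2$-chain in $S$ that vanishes near $*$. The coefficient of this chain is constant on each component of $\widehat S\setminus C$, and its remaining squares lie in $C$. In the plane, the chain vanishes outside any strip containing the cycle. ∎

The next lemma caps a family of holes at all grey levels simultaneously.

**Lemma A.2.** *Let $\mathcal D$ be a family of holes, with union $U$, in which every chain under strict inclusion has at most $h$ members. There are $m$-images $f_0=f,f_1,\ldots,f_{2h}$, equal to $f$ outside $U$, with the following property. Let $Q_j$ be the subcomplex of $S\times[0,2h]$ induced by $\{(x,i):f_i(x)\ge j\}$. Then $H_1(Q_j,F_j)=0$, and $z_D$ bounds in $Q_j$ for every $D\in\mathcal D$ of level $j$.*

*Proof.* Define the rank of $D$ as the number of members of a longest chain in $\mathcal D$ with largest member $D$. Holes of equal rank are disjoint. Let $U_t$ be the union of the holes of rank at most $t$. A hole of rank at most $t$ is contained in or disjoint from any hole $D$ of rank $t$. Since holes are open, $\partial D$ misses $U_t$.

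For $1\le t\le h$, let $f_{2t-1}$ equal $0$ on $U_t$ and $f$ elsewhere. Obtain $f_{2t}$ from it by giving each hole $D$ of rank $t$ the value $\ell(D)$.

Fix $j$. Let $E_i$ be the level-$j$ complex of $f_i$, and let $Q^i=Q_j\cap(S\times[0,i])$. Passing from $Q^{i-1}$ to $Q^i$ adds a cylinder on $E_{i-1}\cap E_i$ and then the rest of $E_i$. Hence

$$
H_1(Q^i,Q^{i-1})\cong H_1(E_i,E_{i-1}\cap E_i).
$$

For odd $i$ this vanishes because $f_i\le f_{i-1}$. For $i=2t$, the new cells are exactly those of the holes $D$ of rank $t$ with $\ell(D)\ge j$, because their frontiers already lie in $E_{i-1}$. The group is then a direct sum of groups $H_1(\overline D,\partial D)=0$. Thus $H_1(Q_j,F_j)=0$.

Finally, if $D$ has rank $t$ and level $j$, then $Q_j$ contains $(\partial D\times[0,2t])\cup(\overline D\times\{2t\})$, in which $z_D$ bounds. ∎

### A.3. Cutting along planes

For an $m$-image $u$ on a box $B$, write $A_j=K_j(u)$ and define the number of *hidden loops* by

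$$
\gamma(u)=\sum_{j=1}^m\dim\operatorname{coker}\bigl(H_1(A_j\cap\partial B)\to H_1(A_j)\bigr)\le\beta(u).
$$

The holes in a face of $B$ are those of the restriction of $u$, extended by zero to the plane of that face. They lie in the relative interior of the face. After choosing a coordinate axis in the face, we define the *width* of a hole as the length of its projection onto that axis.

**Lemma A.3.** *For an integer $s\ge1$, one can add $2ms$ layers to a face of $B$ and extend $u$ to an $m$-image $u'$ on the enlarged box $B'$ so that:*

1. *each map $H_1(A_j)\to H_1(K_j(u'))$ is onto, and kills $z_D$ for every hole in that face of level $j$ and width at most $s$;*
2. *$\gamma(u')\le\gamma(u)$.*

We call this *capping the face at width $s$*.

*Proof.* Let $\mathcal D$ consist of all holes in the face with width at most $s$. Holes $D\subsetneq D'$ of the same level come from disjoint components. Hence $\overline D\subset D'$ and their widths differ. A chain in $\mathcal D$ therefore has at most $ms$ members. Attach the layers of Lemma A.2. Then $K_j(u')=A_j\cup_{F_j}Q_j$, and (1) follows by excision.

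For (2), it suffices to show that each $1$-cycle $z$ in $A_j\cap\partial B$ is homologous in $K_j(u')$ to a cycle in $\partial B'$. Let $D$ be a maximal member of $\mathcal D$, and let $z|_D$ be the part of $z$ on open edges in $D$. Its boundary is supported in $\partial D$.

If $j\le\ell(D)$, then $\partial D\subseteq F_j$. By Lemma A.1(1), a chain in $\partial D$ completes $z|_D$ to a cycle $y_D$. If $j>\ell(D)$, let $C$ be the component of $F_{\ell(D)}$ defining $D$. The edges of $z|_D$ belong to other components of $F_{\ell(D)}$, so they do not touch $C$. In this case $y_D=z|_D$ is already a cycle.

In both cases $y_D$ lies in $F_j\cap\overline D$, and hence in a strip of width at most $s$. It bounds in $K_j(u')$ by Lemma A.1(3) and part (1). Subtracting the cycles $y_D$, we may assume that $z$ avoids $U=\bigcup\mathcal D$. Outside $U$, all new layers copy the original face. We can therefore push the part of $z$ in that face straight to the last layer. Its endpoints move along the side walls, so the resulting cycle lies in $\partial B'$. ∎

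**Lemma A.4.** *Let $B_1,\ldots,B_q$ be disjoint boxes in $B$.*

1. *We have $\sum_i\gamma(u|_{B_i})\le\gamma(u)$.*
2. *Suppose the $B_i$ are obtained by restricting one fixed coordinate. Let $u_i$ result from $u|_{B_i}$ by capping both faces normal to that coordinate at width $s$. Let $\nu$ count the holes of width greater than $s$ in these faces, once for each level. Then*

$$
\sum_i\gamma(u_i)\le\gamma(u),\qquad \sum_i\beta(u_i)\le\beta(u)+\nu .
$$

*Proof.* Let $\Gamma_i$ be $\partial B_i$ in (1), and the union of the two faces in (2). Each $B_i\setminus\Gamma_i$ is open in $B$, so discarding all other cells defines a map

$$
H_1(A_j)\longrightarrow\bigoplus_iH_1(A_j\cap B_i,\,A_j\cap\Gamma_i).
$$

Its image contains the direct sum of the images of the groups $H_1(A_j\cap B_i)$. By exactness, these images are isomorphic to

$$
M_{ij}=\operatorname{coker}\bigl(H_1(A_j\cap\Gamma_i)\to H_1(A_j\cap B_i)\bigr).
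$$

In (1), the map also kills every cycle in $\partial B$, which proves the claim.

In (2), we obtain $\sum_{i,j}\dim M_{ij}\le\beta(u)$. By Lemmas A.1(3) and A.3(1), the group $H_1(K_j(u_i))$ is generated by lifts of a basis of $M_{ij}$ and by the cycles of the holes wider than $s$. This proves the bound on $\beta$. The bound on $\gamma$ follows from (1) and Lemma A.3(2). ∎

### A.4. Closing a box

**Lemma A.5.** *If $\gamma(u)=0$ and $\beta(u)\le h$, then $u$ extends to an $m$-image with $\beta=0$ on the box $B^+$ obtained by adding $2h$ layers on every side.*

*Proof.* Take $S=\partial B$. Since $\gamma(u)=0$, the cycles of its holes of level $j$ generate $H_1(A_j)$. Choose a basis among them for each $j$. At most $h$ holes are chosen in total, so Lemma A.2 applies. It gives complexes $Y_j=A_j\cup Q_j$ with $H_1(Y_j)=0$, which are the level complexes of a function on the vertices of

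$$
Y=B\cup_{\partial B}\bigl(\partial B\times[0,2h]\bigr).
$$

It remains to realise them in the lattice. For $x\in B^+$, let $\pi(x)$ be the Euclidean nearest point of $B$. Put $t_i(x)=|x_i-\pi(x)_i|$ and $t(x)=\max_it_i(x)$. Define the extension $u'$ by pulling back values along $\phi(x)=(\pi(x),t(x))$, where $(x,0)$ means $x\in B$.

The map $\phi$ sends the vertex set of each cell of $B^+$ onto the vertex set of a cell of $Y$. Indeed, along each coordinate of a cell, either $t_i$ vanishes or $\pi$ is constant. Thus $\pi$ and $t$ vary independently, and $t$ takes one value or two consecutive values. We obtain an order-preserving map from the cells of $K_j(u')$ to those of $Y_j$.

By Quillen's fibre lemma [17, Proposition 1.6], such a map is a homotopy equivalence if, for every cell $y$ of the target, the cells mapped to faces of $y$ form a contractible complex. For a cell of $B$, this complex is the cell itself. Now let $y=\sigma\times[a,b]$, where $\sigma$ is a cell of $\partial B$ and $b\in\{a,a+1\}$. The conditions $\pi(x)\in\sigma$ and $t(x)\le b$ define a product of intervals $P$. Each $t_i$ is monotone on $P$, since every side of $B$ has at least three points. A cell of $P$ therefore has $t\ge a$ at all its vertices exactly when it lies in one of the sets $P\cap\{t_i\ge a\}$. These sets are convex, and at least one is non-empty. All the non-empty ones contain a corner maximising every $t_i$, so their union is contractible. Hence $K_j(u')\simeq Y_j$. ∎

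### A.5. Choice of scale

*Proof of Proposition 5.3.* We may assume $\beta(u)\ge1$, so that $1/n\le\eta^{1/3}$. Denote the coordinates by $x,y,z$, with $z$ vertical.

**A scale with few wide holes.** Measure widths in horizontal planes along the $x$-axis. Let $\nu(s)$ count the holes of width greater than $s$, over all horizontal planes and all levels.

Over each unit interval in the projection of a hole, choose the square of the hole with least $y$-coordinate. Its edge of least $y$-coordinate lies in the frontier. Given the level, this edge determines the component $C$, and the square then determines the hole. The widths thus sum to at most $m$ times the number of edges parallel to the $x$-axis, and

$$
\sum_{s\ge1}\nu(s)\le mN.
$$

Since $\sum_{s\le T}1/s\ge\log T$, some $s\in\{1,\ldots,T\}$ satisfies

$$
\nu(s)\le\frac{mN}{s\log T}.
\tag{2}
$$

**Tiles.** Set

$$
g=ms,\qquad L=m^2g,\qquad g'=mL,\qquad L'=m^2g'=m^6s.
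$$

If $n<L'$, then (1) exceeds one and the zero image suffices. Otherwise partition $\mathbb Z^3$ into tiles of $L'\times L'\times L$ voxels, aligned horizontally with a corner of $\Omega$. Retain the tiles contained in $\Omega$. The *core* of a tile is obtained by removing $5g'$ layers at each horizontal end and $5g$ layers at each vertical end. The proportion of $\Omega$ outside the retained cores is at most

$$
\frac{30}{m^2}+\frac{4L'}{n}\le\frac{30}{m^2}+4m^6T\eta^{1/3}.
\tag{3}
$$

There are $L$ vertical offsets for the tiling. A given horizontal plane contains top or bottom faces of cores for at most two of them. Choose an offset for which these planes contain at most $2\nu(s)/L$ holes wider than $s$.

**Three cuts.** Apply Lemma A.4(2) to the horizontal slabs of $\Omega$ whose vertical ranges are those of the cores, capping at width $s$. This adds $2g$ layers above and below each slab.

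Next cut each capped slab to the $y$-ranges of the cores. On the new faces, measure widths vertically. Every hole has width less than $L$, so capping at width $L$ gives $\nu=0$ in the lemma. It adds $2g'$ layers at each end. Finally do the same for the $x$-ranges.

We obtain one image $u_P$ for each retained tile $P$. It agrees with $u$ on the core, and its box leaves margins of $3g$ vertically and $3g'$ horizontally. Moreover,

$$
\sum_P\gamma(u_P)\le\beta(u),\qquad
\sum_P\beta(u_P)\le\beta(u)+\frac{2\nu(s)}L .
\tag{4}
$$

**Closing the tiles.** Call $P$ *good* if $\gamma(u_P)=0$ and $\beta(u_P)\le g$. In each good tile, apply Lemma A.5 with $h=g$. Set all remaining voxels of $\Omega$ to zero. The extended boxes lie strictly inside their tiles, so the level complexes of the resulting image are disjoint unions of complexes with $H_1=0$.

By (4), at most $2\beta(u)+2\nu(s)/(Lg)$ tiles are not good. By (2), the proportion of $\Omega$ that they occupy is at most

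$$
2\eta LL'^2+\frac{2\nu(s)L'^2}{gN}\le 2m^{15}T^3\eta+\frac{2m^{12}}{\log T}.
$$

The image is unchanged on the cores of good tiles. Adding (3) gives (1). ∎

*Proof of Theorem 5.2.* By enlarging $C$, we may assume that $\delta$ is small. Put

$$
m=\bigl\lfloor(\log1/\delta)^{1/14}\bigr\rfloor,\qquad T=\lceil\delta^{-1/12}\rceil .
$$

For $0\le\theta<1$, the $m$-image $u_\theta=\lfloor mv+\theta\rfloor$ has level complexes $K_{(j-\theta)/m}(v)$. There are at most $3N$ bars of degree one, since each is born at a different edge. By Cauchy–Schwarz,

$$
\int_0^1\beta(u_\theta)\,d\theta=m\sum_I|I|\le mN\sqrt{3\delta}.
$$

Choose $\theta$ with $\beta(u_\theta)/N\le m\sqrt{3\delta}$. Let $u'$ be the image given by Proposition 5.3, and put $w=u'/m$. Every superlevel complex of $w$ has $H_1=0$.

The first and last terms of (1) are $O(m^{-2})$. The middle terms are $O(m^7\delta^{1/12})$ and $O(m^{16}\delta^{1/4})$, and so are also $O(m^{-2})$. At unchanged voxels $|v-w|\le1/m$, and elsewhere $|v-w|\le1$. The mean squared error is therefore $O(m^{-2})$. ∎

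### A.6. Stability and testing

*Proof of Corollary 5.5.* Proposition 5.1 and Theorem 5.2 give the implication from right to left. For the other, the cellular stability theorem of [4] bounds the $2$-Wasserstein distance between two diagrams on a finite complex by the $\ell_2$ distance between the cell values. A bar $I$ has Euclidean distance $|I|/\sqrt2$ from the diagonal, and each vertex belongs to at most $3^d$ cells. Comparing $v$ with a nearest element of $Z_k$ gives $\mathrm{TP}^{(k)}(v)/N\le2\cdot3^d\operatorname{err}_k(v)$. ∎

*Proof of Corollary 5.6.* Choose $\delta\in(0,1/2]$ with $4\omega_{3,1}(\delta)\le\varepsilon$. Regard $u=\mathbf 1_A$ as a $1$-image, so that $\mathrm{TP}^{(1)}(u)=\beta(u)$. For $w\in Z_1$, the set $\{w\ge1/2\}$ is loop-free and differs from $A$ in at most $4\|u-w\|_2^2$ voxels. Every set that must be rejected therefore has $\beta(u)>\delta N$.

Let $L$ be a sufficiently large absolute multiple of $\lceil1/\delta\rceil$. If $n<L$, read the whole image. Otherwise partition $\Omega$ into boxes with sides between $L$ and $2L$. There are $O(N/L)$ edges between boxes or on their boundaries, so

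$$
\beta(u)\le\sum_B\gamma(u|_B)+\delta N/2.
$$

Each $\gamma(u|_B)$ is at most three times the number of voxels in $B$. If $\beta(u)>\delta N$, the boxes with hidden loops thus cover at least a proportion $\delta/6$ of $\Omega$.

Sample $\lceil12/\delta\rceil$ voxels independently and uniformly, read their boxes, and reject if one has a hidden loop. This rejects with probability at least $1-e^{-2}$ when $\beta(u)>\delta N$. By Lemma A.4(1), it never rejects a loop-free set. ∎
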